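# Near-Minimal Uncertain MDP Abstractions by Adaptive Refinement in a Cell Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large an uncertain MDP (UMDP) abstraction must become before refinement certifies a near-optimal controller. The setting is a stochastic system with finitely many actions, an LTL$_f$ specification with horizon $T$, and a fixed hierarchy of cells. The abstraction is sound, and its ambiguity sets shrink when a cell is split, as those of set-valued MDPs do. The *gap* of a partition is the largest difference between its upper and lower probability bounds over all states, automaton states and remaining horizons.

We give an algorithm that reaches gap $\varepsilon$ with at most $2T(T+1)$ times as many splits as the best partition in the hierarchy with gap $\varepsilon/(2T)$. This holds for each system, without continuity or density assumptions. Neither factor depends on the dimension, the number of actions or the formula.

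We also determine the price of a tighter comparison. For $q\ge3$ actions and non-integer $K>1$, the best ratio achievable from reachable-set queries against partitions with gap $\varepsilon/K$ is $q^{\lceil T/\lfloor K\rfloor\rceil-1}$, up to a factor $O(T^3/(K-\lfloor K\rfloor))$. For verification, with the gap measured at initial states only, the best ratio is $\Theta(T)$ for every fixed $K\in(1,2)$.

## I. Introduction

Finite abstractions provide controllers for safety-critical stochastic systems together with guaranteed bounds on the probability of meeting a specification. Their main obstacle is size. A uniform grid spends cells everywhere, although only a small part of the state space may need fine resolution. That part is hard to locate, since loose bounds in one cell can be caused by coarse cells many steps downstream. We therefore ask: *if a small abstraction certifies a near-optimal controller, can refinement find one of comparable size?*

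Gracia and Lahijanian [1] show that refinement terminates when the Wasserstein diameter of the ambiguity sets vanishes with the mesh. They verify this condition for set-valued MDPs (SMDPs) [2] and show that it can fail for interval MDPs (IMDPs) built from reachable sets. Work [3] extends the termination result to unknown dynamics. These results let all cells shrink and do not compare the final abstraction with the smallest one.

Adaptive gridding [4], [5] and specification-guided refinement [6]–[8] select the cells to split, and [9] restricts an SMDP to a learned region. Counterexample-guided planning [10] and partial exploration [11], [12] pursue the same goal for finite models. To our knowledge, none of these methods is proved to be competitive with the smallest adequate abstraction. Adaptive discretization in reinforcement learning [13] has guarantees, but they bound regret through covering numbers. The kind of statement we seek is known for adaptive finite elements, as optimal rates [14] and *instance optimality* [15].

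We prove such statements for UMDP abstractions on a fixed hierarchy of cells. There are three contributions.

1. For sound nested abstractions, including SMDPs, we give a synthesis algorithm that is instance-optimal up to a factor $O(T^2)$ in cost and $O(T)$ in precision (Theorem 1). Precision refers to all remaining horizons and automaton states.
2. For verification, we obtain a factor $O(T)$ in cost and any fixed factor $K>1$ in precision, at any prescribed set of initial states (Theorem 2).
3. We prove query lower bounds for SMDPs (Theorems 4 and 5). With at least three actions, they match the exponent of the algorithm's trade-off between cost and precision at every non-integer $K>1$.

Several ingredients are borrowed. Weighting states by visitation probability times uncertainty appears in [5], [7], [11]. Our rule for turning weights into splits is the primal-dual rule of Bar-Yehuda and Even [16]. Coarsening after refinement is used in [14], and our lower bounds embed a two-level AND–OR search problem [17]. The new elements are a score that provably places a fixed share of its mass on cells split by *every* good partition, and the systems showing that its trade-off is tight.

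## II. Basic Notation

We write $\mathcal P(X)$ for the Borel probability measures on $X$ and $\mathbf 1_D$ for the indicator of $D$. A stochastic kernel $P$ acts on bounded functions by $(Pv)(y)=\int v\,dP(\cdot\mid y)$. Inequalities between functions are pointwise. A function on $X$ is also regarded as a function on $X\times Z$.

## III. Problem Formulation

Consider the system
$$x_{t+1}=f(x_t,u_t,w_t),$$
with state in a Borel set $X\subseteq\mathbb R^n$, action in a finite set $A$, and i.i.d. disturbances with law $P_W$ on $W$. We only assume that $f$ is Borel measurable, and we denote the transition kernel by $\mathcal T$.

A labeling $L$ is constant on each of finitely many Borel regions that partition $X$. One region is $X_{\rm unsafe}=X\setminus X_{\rm safe}$. The specification $\varphi=\square\mathfrak p_{\rm safe}\wedge\varphi'$ is an LTL$_f$ formula. It is represented by a deterministic finite automaton with states $Z$, initial state $z_{\rm init}$, transition function $\delta$ and accepting set $Z_{\rm acc}$.

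As in [1], a trajectory satisfies $\varphi$ within $T\ge1$ steps if $L(x_0)\cdots L(x_t)$ is accepted for some $t\le T$. We write $\Pr^\kappa_{x_0}[\varphi,T]$ for the probability of this event under a controller $\kappa$, and $\Pr^*_{x_0}[\varphi,T]$ for its supremum over controllers.

**Definition 1 (Hierarchy).** A *hierarchy* starts from a finite Borel partition $B_0$ of $X_{\rm safe}$, on each cell of which $L$ is constant. It prescribes, recursively, how each cell splits into finitely many Borel children, at least two. From now on, a *partition* is one obtained from $B_0$ by finitely many splits, and $\mathrm{Sp}(B)$ is the set of cells that were split to obtain $B$. Given prices $\pi(b)\ge1$, the *cost* of $B$ is
$$N(B):=\sum_{b\in\mathrm{Sp}(B)}\pi(b).$$

Repeated bisection is the standard example. With $\pi\equiv1$, the cost counts splits. If $\pi(b)$ is the number of reachable sets needed for the children of $b$, it counts reachable-set computations.

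Section IV assigns to each partition a gap $G(B)$ such that $G(B)\le\varepsilon$ certifies an $\varepsilon$-optimal controller. Let
$$N^*(\varepsilon):=\inf\{N(B):G(B)\le\varepsilon\}.$$

**Problem 1.** Given $\varepsilon>0$, find by successive splits a partition $B$ with $G(B)\le\varepsilon$ and $N(B)\le\rho\,N^*(\varepsilon/K)$. The *ratio* $\rho$ and the *slack* $K$ should be small and independent of the dynamics and of $\varepsilon$.

*Overview of the Approach.* Let $B^*$ be an unknown partition with a small gap. Wherever the current partition is at least as fine as $B^*$, its adversary can do nothing that the adversary of $B^*$ cannot. A behavior that exhibits a large gap must therefore pass through cells that $B^*$ splits. We construct such behaviors, score cells by their visits, and split a cell once its accumulated score pays its price. The main difficulty is that the lower bound of $B^*$ is attained by a controller we do not know. Proofs are in the Appendix.

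## IV. Abstraction-Based Controller Design

### A. UMDP Abstraction

To compare different partitions, we describe ambiguity by measures on $X$.

**Definition 2 (Nested Abstraction).** A *nested abstraction* assigns a set $\Gamma_{b,a}\subseteq\mathcal P(X)$ to each cell $b$ of the hierarchy and each $a\in A$, such that:

- *(soundness)* $\mathcal T(\cdot\mid x,a)\in\Gamma_{b,a}$ for all $x\in b$;
- *(nesting)* $\Gamma_{b',a}\subseteq\Gamma_{b,a}$ for each child $b'$ of $b$;
- *(closedness)* for each partition $B$, the set $\{(\gamma(b'))_{b'\in B}:\gamma\in\Gamma_{b,a}\}$ is closed.

These last sets define a finite UMDP on $B\cup\{X_{\rm unsafe}\}$. All computations take place on this UMDP.

**Example 1 (SMDPs).** Attach to each cell $b$ a finite Borel partition $C(b)$ of $W$, so that the partition of a child refines or equals that of its parent. Let $\mathcal R(b,a,c)$ be the reachable set $\{f(x,a,w):x\in b,\,w\in c\}$, or a Borel enclosure of it that is monotone in $b$ and $c$. Put
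$$\Gamma_{b,a}:=\Big\{\sum_{c\in C(b)}P_W(c)\,\theta_c:\ \theta_c\in\mathcal P(X)\text{ is concentrated on }\mathcal R(b,a,c)\Big\}.$$
Conditioning on $c$ gives soundness, and grouping the noise cells of a child gives nesting. On a partition, these sets become the polytopes of the SMDP in [2, Definition 6], whose clusters consist of the cells meeting $\mathcal R(b,a,c)$.

The ambiguity sets of a reachable-set IMDP contain those of the corresponding SMDP [2, Theorem 2]. Competing with the best SMDP therefore also means competing with the best such IMDP.

**Example 2 (Exact Kernels).** Suppose that $X_{\rm safe}$ is compact and that $x\mapsto\mathcal T(D\mid x,a)$ is continuous for every Borel $D$. Let $\Gamma_{b,a}$ consist of the measures $\mathcal T(\cdot\mid x,a)$ with $x$ in the closure of $b$. Every sound UMDP with closed ambiguity sets contains the resulting distributions. Here $N^*$ is thus the optimum over all such UMDPs on the hierarchy.

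### B. Robust Dynamic Programming

Call $y=(x,z)\in X\times Z$ *terminal* if $z\in Z_{\rm acc}$ or $x\notin X_{\rm safe}$. Fix a partition $B$. For terminal $y$, let $\Gamma^B_{y,a}$ contain only the point mass at $y$. Otherwise, let $b\in B$ contain $x$, and let $\Gamma^B_{y,a}$ consist of the images of the measures in $\Gamma_{b,a}$ under $x'\mapsto(x',\delta(z,L(x')))$. Define
$$\underline{\mathcal B}[v](y):=\max_{a\in A}\inf_{\gamma\in\Gamma^B_{y,a}}\int v\,d\gamma,\qquad \overline{\mathcal B}[v](y):=\max_{a\in A}\sup_{\gamma\in\Gamma^B_{y,a}}\int v\,d\gamma .$$
Both operators are monotone and commute with adding constants.

Robust dynamic programming (RDP) computes
$$\underline v_0=\overline v_0=\mathbf 1_{X\times Z_{\rm acc}},\qquad \underline v_k=\underline{\mathcal B}[\underline v_{k-1}],\qquad \overline v_k=\overline{\mathcal B}[\overline v_{k-1}].$$
These functions depend on $x$ only through its cell, so the extrema are attained. Let $\underline p(x_0)$ and $\overline p(x_0)$ be the values of $\underline v_T$ and $\overline v_T$ at $(x_0,\delta(z_{\rm init},L(x_0)))$. Let $\kappa^B$ be the controller that, with $k$ steps left, plays an action attaining $\underline v_k$.

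The following is standard; compare [1, Proposition 1].

**Proposition 1 (RDP).** Let $v_k$ be the optimal $k$-step value of the true product system, stopped at terminal states. Then $\underline v_k\le v_k\le\overline v_k$, and
$$\underline p(x_0)\le{\Pr}^{\kappa^B}_{x_0}[\varphi,T]\le{\Pr}^*_{x_0}[\varphi,T]\le\overline p(x_0).$$
Splitting cells never decreases $\underline v_k$ and never increases $\overline v_k$.

**Definition 3 (Gap).** Let $g_k:=\overline v_k-\underline v_k$. The *gap* of $B$ and its *initial gap* on a nonempty set $X_0\subseteq X$ are
$$G(B):=\max_{k\le T}\max_{y}g_k(y),\qquad G_{X_0}(B):=\max_{x_0\in X_0}\big(\overline p(x_0)-\underline p(x_0)\big).$$

The stopping test of [1] is $G_X(B)\le\varepsilon$. Since $G_X\le G$, any partition with gap at most $\varepsilon$ solves the synthesis problem posed there.

## V. Algorithm for Near-Minimal Abstraction

### A. Scoring the Cells

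Fix a *lookahead* $m\in\{1,\dots,T\}$ and put
$$J:=\lceil T/m\rceil,\qquad \Lambda:=1+|A|+\dots+|A|^{m-1}.$$
For $1\le k\le T$, let $k^-$ be the largest multiple of $m$ smaller than $k$. We run the pessimistic recursion, restarting it from the optimistic values every $m$ steps:
$$r_k:=\underline{\mathcal B}[h_k],\qquad h_k:=\begin{cases}\overline v_{k-1}&\text{if }k^-=k-1,\\ r_{k-1}&\text{otherwise.}\end{cases}$$

We use three kinds of kernels. At each $y$, they select an action $a$ and a measure in $\Gamma^B_{y,a}$. At nonterminal states, the selection depends only on the cell and the automaton state.

- $\overline P_k$ attains the optimistic value, so $\overline v_k=\overline P_k\overline v_{k-1}$.
- $Q_k^a$ uses action $a$ and minimizes the expectation of $h_k$, so $r_k=\max_aQ^a_kh_k$.
- $P_k$ uses an action maximizing $Q^a_kh_k$. For that action, it minimizes the expectation of $\underline v_{k-1}$.

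For a function $\chi\ge0$ that is constant on cells, set $E_0=D_0=S_0=0$ and
$$
\begin{aligned}
E_k[\chi]&:=\chi g_k+\overline P_kE_{k-1}[\chi],\\
D_k[\chi]&:=\chi g_k+\mathbf 1_{\{k^-<k-1\}}\sum_{a\in A}Q^a_kD_{k-1}[\chi],\\
S_k[\chi]&:=E_k[\chi]+D_k[\chi]+P_kP_{k-1}\cdots P_{k^-+1}S_{k^-}[\chi].
\end{aligned}\tag{1}
$$
These maps are linear and monotone in $\chi$.

For $m=1$, they have a simple reading. A first chain plays the action that looks best when optimistic values face a hostile adversary. From each state it visits, a fully optimistic chain is launched. Then $S_k[\mathbf 1_b]$ is the expected number of visits of all these chains to $b$, each visit weighted by the local gap.

**Algorithm 1 (Refinement by Accumulated Scores).**

1. Set $B\gets B_0$. Every cell starts with credit $\beta(b)=0$.
2. Run RDP on $B$. If $G(B)\le\varepsilon$, return $B,\kappa^B,\underline p,\overline p$.
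3. Choose $(k,y)$ with $g_k(y)=G(B)$. Give each $b\in B$ the score $s(b):=S_k[\mathbf 1_b](y)$.
4. Set $\beta(b)\gets\beta(b)+\lambda s(b)$ for all $b\in B$, with the largest $\lambda$ that keeps $\beta\le\pi$.
5. Split every $b\in B$ with $\beta(b)=\pi(b)$, and go to Step 2.

The cell of $y$ has positive score, so every round makes a split. All scores are obtained together by transposing (1), with at most $(|A|+2)T$ matrix-vector products on the finite product UMDP.

### B. Guarantees

The first lemma says that the gap is explained, up to the gap of any other partition, by the score of the cells which that partition splits. Starred quantities refer to RDP on $B^*$.

**Lemma 1.** Let $B$ and $B^*$ be any two partitions, and let $\chi$ be the indicator of the union of the cells in $B\cap\mathrm{Sp}(B^*)$. For $1\le k\le T$,
$$g_k\le S_k[\chi]+g_k^*+(\lceil k/m\rceil-1)\,G(B^*).$$

The second lemma bounds the total score by a multiple of the current gap. This is why no factor $1/\varepsilon$ appears in the ratio.

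**Lemma 2.** For $k\le T$, we have $S_k[1]\le J(T+\Lambda)\,G(B)$. If $|A|=1$ and $m=T$, then $S_k[1]\le2k\,g_k$.

**Theorem 1 (Instance Optimality).** Consider any nested abstraction, any lookahead $m$ and any $K>J$. If $N^*(\varepsilon/K)<\infty$, Algorithm 1 terminates with $G(B)\le\varepsilon$ and
$$N(B)\le\frac{J(T+\Lambda)}{1-J/K}\;N^*(\varepsilon/K).$$
In particular, for $m=1$ and $K=2T$,
$$N(B)\le2T(T+1)\;N^*\!\Big(\frac{\varepsilon}{2T}\Big).$$

The algorithm does not use $K$, and it uses $\varepsilon$ only to stop. A single run therefore has this guarantee at all precisions. For example, if any sequence of partitions in the hierarchy achieves cost $O(\varepsilon^{-r})$, so does the algorithm. The cost spent also certifies a lower bound on $N^*(\varepsilon/K)$.

A final coarsening step removes the ratio from the size of the returned abstraction, at slack $4T$.

**Corollary 1 (Coarsening).** Suppose that $N^*(\varepsilon/(8T^2))<\infty$. Let $B$ be the output of Algorithm 1 with $m=1$ and tolerance $\varepsilon/(4T)$. Using only cells already visited, one can compute a partition $B'$ with $G(B')\le\varepsilon$ that is coarser than or equal to *every* partition with gap at most $\varepsilon/(4T)$. Hence $N(B')\le N^*(\varepsilon/(4T))$.

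Without control, the slack can be arbitrarily close to one, and only the initial states of interest matter.

**Theorem 2 (Verification).** Consider a nested abstraction with $|A|=1$, a nonempty $X_0\subseteq X$, and $K>1$. Run Algorithm 1 with $m=T$ and with $G_{X_0}$ in place of $G$. In Step 3, take $k=T$ and the initial product state of a maximizing $x_0\in X_0$. If some partition $B^*$ has $G_{X_0}(B^*)\le\varepsilon/K$, the algorithm terminates with
$$N(B)\le\frac{2TK}{K-1}\,N(B^*).$$

The argument extends to unbounded horizons when the comparison abstraction terminates quickly. The nondecreasing sequences $\underline v_k$ and $\overline v_k$ have limits $\underline v$ and $\overline v$, which enclose the optimal probability of ever satisfying $\varphi$. Let $g:=\overline v-\underline v$ and $G_\infty(B):=\max g$. Let $P$ and $\overline P$ be the kernels for $m=1$ built from these limits.

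**Theorem 3 (Unbounded Horizon).** Consider a nested abstraction and an integer $H\ge1$. Run Algorithm 1 with $G_\infty$ in place of $G$ and with
$$s(b):=\sum_{i,j=0}^{H-1}\big(P^i\overline P^{\,j}(\mathbf 1_bg)\big)(y),\qquad y\in\arg\max g.$$
Let $B^*$ satisfy $G_\infty(B^*)\le\varepsilon/(4H)$. Suppose that, from every state and under every strategy and adversary, its product UMDP is nonterminal after $H$ steps with probability at most $1/(4H+4)$. Then the algorithm terminates with $N(B)\le2H^2N(B^*)$.

**Remark 1.** The comparison is within the given hierarchy: the algorithm chooses which cells to split, but not how. The cost excludes RDP, which is run at most $N(B)+1$ times.

When $N^*(\varepsilon)$ is of order $\varepsilon^{-n}$, slack $2T$ costs a factor of order $(2T)^n$, and a uniform grid may do as well. One can guard against this by normalizing $s$ to total one and adding a unit score to a cell of least depth. This at most doubles the bound of Theorem 1. It also keeps the cost below twice that of any uniform-depth partition with gap at most $\varepsilon$.

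## VI. Limits of Refinement

We now show that the dependence on the slack in Theorem 1 cannot be substantially improved. Consider binary hierarchies and SMDPs with exact reachable sets.

**Definition 4 (Competitive Algorithm).** A possibly randomized algorithm is given all problem data except $f$. It may *query* any cell $b$ of the hierarchy, and receives $\mathcal R(b,a,c)$ for all $a\in A$ and all $c\subseteq W$. Its *work* is the number of cells that it queries or outputs. All other computation is free.

Let $n^*(\varepsilon)$ be the least number of cells in a partition with gap at most $\varepsilon$. The algorithm is *$(\rho,K)$-competitive* if, whenever $n^*(\varepsilon/K)<\infty$, with probability at least $1/2$ it outputs a partition with gap at most $\varepsilon$ using work at most $\rho\,n^*(\varepsilon/K)$. We write $\rho(T,q,K)$ for the infimum of the achievable $\rho$ over problems with horizon $T$ and $q$ actions.

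**Theorem 4 (Trade-off between Slack and Ratio).** Let $q\ge3$, let $K>1$ be non-integer, and put $\mu:=\lceil T/\lfloor K\rfloor\rceil-1$. Then
$$\frac{q^{\mu}}{48}\le\rho(T,q,K)\le\frac{10\,T^3}{K-\lfloor K\rfloor}\,q^{\mu}.$$
The upper bound is achieved by Algorithm 1 with $m=\mu+1$.

The ratio is nonincreasing in $K$. Hence, for fixed $q\ge3$, a ratio polynomial in $T$ is achievable exactly when $K=\Omega(T/\log T)$. The slack $2T$ of Theorem 1 is thus within a logarithmic factor of the least slack that allows a polynomial ratio.

The next theorem explains why, for synthesis, we measure the gap at all remaining horizons and automaton states. It also shows that the factor $T$ in Theorem 2 is needed when $K<2$.

**Theorem 5 (Initial Gap).** Replace $G$ by $G_X$ throughout Definition 4.

1. If $q\ge2$, the ratio is at least $q^{T-1}/16$ for every $K\ge1$.
2. If $q=1$ and $1\le K<2$, the ratio is at least $T/16$.

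All lower bounds use scalar systems that satisfy the assumptions of [1]: a compact safe set, region boundaries of measure zero, a bounded transition density and Lipschitz dynamics. The size of the safe set and the Lipschitz constant depend on the construction's parameters. Each system contains many regions that look alike at coarse resolution. Exactly one of them is cheap to resolve, and resolving it suffices.

## VII. Illustrative Example

Splitting the cell with the widest gap has no guarantee of the above kind, even for $T=2$. Take a reach-avoid specification, $A=\{0,1\}$, and a fair disturbance bit $c$. We describe a finite system, which the embedding in the Appendix turns into a scalar one. Besides an absorbing goal, there are three initial cells.

The cells $b_1$ and $b_2$ each contain two states, with colors $0$ and $1$. From them, the next state is either the goal or unsafe.

- In $b_1$, action $0$ reaches the goal if $c=0$, and action $1$ does so if $c$ equals the color. The bounds are $[1/2,1]$.
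- In $b_2$, the goal is reached if $c=0$ and the action equals the color. The bounds are $[0,1/2]$.

The third cell $b_3$ contains $2^\ell$ states, which are sent alternately to $b_1$ and $b_2$. Under bisection, each of its descendants with at least two states has bounds $[0,1]$.

For $\varepsilon<1$, the widest-gap rule makes $2^\ell-1$ splits in $b_3$ before touching $b_1$ or $b_2$. Yet splitting these two cells once each gives gap zero. By Theorem 1, Algorithm 1 with $m=1$ and unit prices makes at most $24$ splits, for every $\ell$ and $\varepsilon$.

## Appendix

### A. Proofs for Sections IV and V

**Proof of Proposition 1.** By soundness, the true transition law of the stopped product lies in $\Gamma^B_{y,a}$. The true Bellman operator therefore lies between $\underline{\mathcal B}$ and $\overline{\mathcal B}$. Monotonicity and induction give $\underline v_k\le v_k\le\overline v_k$. The same induction, with the actions of $\kappa^B$ fixed, shows that this controller achieves at least $\underline v_k$. By nesting, splitting shrinks every $\Gamma^B_{y,a}$, and a last induction gives the final claim. ∎

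**Proof of Lemma 1.** A cell of $B$ outside $\mathrm{Sp}(B^*)$ is a cell of $B^*$ or a descendant of one. Nesting thus gives
$$\chi(y)=0\ \Longrightarrow\ \Gamma^B_{y,a}\subseteq\Gamma^{B^*}_{y,a}\quad\text{for all }a.\tag{2}$$
Proposition 1 gives $\underline v_k\le\overline v^*_k$ and $\underline v_k^*\le\overline v_k$. Also $r_k\ge\underline v_k$, by monotonicity of $\underline{\mathcal B}$. We bound the terms of
$$g_k=(\overline v_k-\overline v_k^*)+g_k^*+(\underline v_k^*-r_k)+(r_k-\underline v_k).\tag{3}$$

*Step 1: $\overline v_k-\overline v^*_k\le E_k[\chi]$.* This holds for $k=0$. Where $\chi=1$, the left side is at most $g_k\le E_k[\chi]$. Where $\chi=0$, (2) gives $\overline v^*_k\ge\overline P_k\overline v^*_{k-1}$. By induction, at such states,
$$\overline v_k-\overline v^*_k\le\overline P_k(\overline v_{k-1}-\overline v^*_{k-1})\le\overline P_kE_{k-1}[\chi]=E_k[\chi].$$

*Step 2: $\underline v^*_k-r_k\le D_k[\chi]$.* Where $\chi=1$, the left side is at most $g_k\le D_k[\chi]$. Let $\chi(y)=0$, and let $a$ be an action attaining $\underline v^*_k(y)$. By (2), $\underline v^*_k(y)\le Q^a_k\underline v^*_{k-1}(y)$. Moreover $r_k\ge Q^a_kh_k$. Hence
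$$(\underline v^*_k-r_k)(y)\le Q_k^a(\underline v^*_{k-1}-h_k)(y).$$
If $k^-=k-1$, which includes $k=1$, then $h_k=\overline v_{k-1}\ge\underline v^*_{k-1}$ and the right side is nonpositive. Otherwise $h_k=r_{k-1}$, and by induction the right side is at most $Q^a_kD_{k-1}[\chi](y)\le D_k[\chi](y)$.

*Step 3: $r_k-\underline v_k\le P_k\cdots P_{k^-+1}\,g_{k^-}$.* The action of $P_k$ attains $r_k$, and its measure is admissible for that action. Thus $r_k\le P_kh_k$. Its measure minimizes the expectation of $\underline v_{k-1}$ for that action, so $\underline v_k\ge P_k\underline v_{k-1}$. Therefore
$$r_k-\underline v_k\le P_k(h_k-\underline v_{k-1}).$$
The function in parentheses equals $g_{k^-}$ if $k^-=k-1$, and $r_{k-1}-\underline v_{k-1}$ otherwise. In the second case $(k-1)^-=k^-$, so iteration proves the claim.

Inserting the three bounds in (3) gives
$$g_k\le E_k[\chi]+D_k[\chi]+g_k^*+P_k\cdots P_{k^-+1}\,g_{k^-}.$$
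By induction on $k$, we have $g_{k^-}\le S_{k^-}[\chi]+(k^-/m)\,G(B^*)$; this is trivial for $k^-=0$. Since $k^-/m=\lceil k/m\rceil-1$, the lemma follows from (1). ∎

**Proof of Lemma 2.** Write $G=G(B)$. From (1), $E_k[1]\le kG$. The recursion for $D_k$ restarts after at most $m$ steps, so $D_k[1]\le\Lambda G$. Hence $S_k[1]\le\lceil k/m\rceil(T+\Lambda)G$.

Now let $|A|=1$ and $m=T$. Then $k^-=0$ and $h_k=\underline v_{k-1}$ for $1\le k\le T$. Write $Q_k$ for the only kernel $Q^a_k$. With a single action,
$$\overline P_k\overline v_{k-1}=\overline v_k,\quad \overline P_k\underline v_{k-1}\ge\underline v_k,\quad Q_k\overline v_{k-1}\le\overline v_k,\quad Q_k\underline v_{k-1}=\underline v_k.$$
So $\overline P_kg_{k-1}\le g_k$ and $Q_kg_{k-1}\le g_k$. By induction, $E_k[1]$ and $D_k[1]$ are both at most $kg_k$, and $S_k[1]$ is their sum. ∎

The theorems use the following form of the primal-dual argument [16].

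**Lemma 3.** Run Algorithm 1 with any nonnegative scores of positive total. Suppose that there are a partition $B^*$ and a number $\rho$ such that, in every round,
$$\sum_{b\in B}s(b)\le\rho\sum_{b\in B\cap\mathrm{Sp}(B^*)}s(b).$$
Then the algorithm terminates with $N(B)\le\rho N(B^*)$.

*Proof.* Each split cell has received credit equal to its price, so $N(B)$ is at most the total credit issued. Multiply the hypothesis by each round's $\lambda$ and sum. This shows that the total credit is at most $\rho$ times the credit received by $\mathrm{Sp}(B^*)$. No cell receives more than its price, so the latter credit is at most $N(B^*)$. This holds after every round, and each round increases $N(B)$ by at least one. ∎

**Proof of Theorem 1.** Let $G(B^*)\le\varepsilon/K$, and consider a round with $G=G(B)>\varepsilon$. By linearity and Lemma 1,
$$\sum_{b\in B\cap\mathrm{Sp}(B^*)}s(b)=S_k[\chi](y)\ge G-J\varepsilon/K\ge(1-J/K)\,G.$$
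By Lemma 2, the total score is at most $J(T+\Lambda)G$. Apply Lemma 3 and take the infimum over $B^*$. For $m=1$, we have $J=T$ and $\Lambda=1$. ∎

For the variant in Remark 1, the share of $\mathrm{Sp}(B^*)$ is at most halved. If a uniform-depth partition has gap at most $\varepsilon<G(B)$, then $B$ does not refine it, by Proposition 1. That partition therefore splits every least-depth cell of $B$, and Lemma 3 applies to it with $\rho=2$.

**Proof of Corollary 1.** Put $\varepsilon':=\varepsilon/(4T)$, and let $\overline v_k$ refer to $B$. For a cell $b$, let $\overline{\mathcal B}_b$ and $\underline{\mathcal B}_b$ be the operators at states of $b\times Z$ formed with the sets $\Gamma_{b,a}$. Define
$$\mathrm{res}(b):=\max_{1\le k\le T}\ \max_{b\times Z}\big(\overline{\mathcal B}_b[\overline v_{k-1}]-\underline{\mathcal B}_b[\overline v_{k-1}]\big).$$
Starting from $B_0$, split cells as long as their residual exceeds $2\varepsilon'$. Call the result $B'$.

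Let $G(B^*)\le\varepsilon'$. Proposition 1 and $G(B)\le\varepsilon'$ give $\underline v^*_{k-1}\le\overline v_{k-1}\le\overline v^*_{k-1}+\varepsilon'$. Thus every $b\in B^*$ has $\mathrm{res}(b)\le G(B^*)+\varepsilon'\le2\varepsilon'$ and is never split. Hence $\mathrm{Sp}(B')\subseteq\mathrm{Sp}(B^*)$. Taking $B^*=B$ shows that the procedure stops and uses only visited cells.

On $b\times Z$ with $b\in B'$, nesting gives
$$\underline{\mathcal B}_b[\overline v_{k-1}]\le\overline v_k\le\overline{\mathcal B}_b[\overline v_{k-1}],$$
and the outer terms differ by at most $2\varepsilon'$. By induction, both $k$-step RDP bounds of $B'$ are within $2k\varepsilon'$ of $\overline v_k$. So $G(B')\le4T\varepsilon'=\varepsilon$. ∎

**Proof of Theorem 2.** In each round, $g_T(y)>\varepsilon$ and $g^*_T(y)\le\varepsilon/K$. Lemma 1 with $k=m=T$ gives $S_T[\chi](y)\ge(1-1/K)\,g_T(y)$. Lemma 2 bounds the total score by $2Tg_T(y)$. Apply Lemma 3. ∎

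**Proof of Theorem 3.** The limits are uniform, because there are finitely many cells, and the operators are nonexpansive. So the limits are fixed points.

Put $G=G_\infty(B)>\varepsilon$, $G^*=G_\infty(B^*)$ and $\zeta=1/(4H+4)$. Let $\chi$ be as in Lemma 1, let $\nu$ be the indicator of the nonterminal states, and let $\sigma=(1-\chi)\nu$. By (2), for bounded $v\ge0$, both $\sigma\overline Pv$ and $\sigma Pv$ are at most $\overline{\mathcal B}^*[v]$. The termination hypothesis therefore gives
$$(\sigma\overline P)^H\nu\le\zeta,\qquad(\sigma P)^H\nu\le\zeta.$$

As in Step 1 of Lemma 1, $e:=\overline v-\overline v^*$ satisfies $e\le\chi g+\sigma\overline Pe$. Since $e\le g\le G\nu$, iterating $H$ times gives
$$e\le E+\zeta G,\qquad E:=\sum_{j=0}^{H-1}\overline P^{\,j}(\chi g).$$

Where $\sigma=1$, (2) gives $\underline v^*\le\underline{\mathcal B}[\overline v]\le P\overline v$, and we have $\underline v\ge P\underline v$. There, $g=e+g^*+(\underline v^*-\underline v)\le e+G^*+Pg$. Where $\sigma=0$, we have $g=\chi g\le E$. Hence $g\le E+\zeta G+G^*+\sigma Pg$ everywhere. Iterating $H$ times,
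$$g\le\sum_{i=0}^{H-1}P^iE+(H+1)\zeta G+HG^*\le\sum_{i=0}^{H-1}P^iE+G/2.$$
At $y$, the score of $B\cap\mathrm{Sp}(B^*)$ is thus at least $G/2$. The total score is at most $H^2G$. Apply Lemma 3. ∎

### B. Proofs for Section VI

All lower bounds use the formula $\square\mathfrak p_{\rm safe}\wedge\bigcirc^T\top$, which asks that $x_0,\dots,x_T$ be safe. Its automaton counts safe letters. Each pair of RDP bounds is therefore either a pair of equal numbers or the pair of $j$-step safety bounds for some $j\le T$.

*Rooms.* Fix a finite set $I$ of *rooms*, $M$ of which are called *search rooms*. Fix powers of two $d\ge\max\{2,|I|\}$ and $d'\ge Md$, and write $[d]=\{0,\dots,d-1\}$. The safe states, called *atoms*, are the tuples
$$(i,j,h,e,j',h')\in I\times[d]\times[d']\times\{0,1\}\times[d]\times[d'].$$
There is one further atom, *fail*, which is unsafe and absorbing.

Atoms with the same $(i,j)$ form a *block*, and those with the same $(i,j,h)$ form a *sub-block*. The pair $(j',h')$ is the atom's *pointer*. The rooms form $B_0$ and are bisected in lexicographic order, so blocks and sub-blocks are cells of the hierarchy.

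Some blocks are *marked*. The *color* of an atom is $e$ in a marked block and $j\bmod2$ in an unmarked one. The disturbance is a bit $c$, equal to $1$ with probability $\alpha$. A known *table* maps the room, action, bit and color to either fail or a room $i'$. In the second case, the next atom is $(i',j',h',0,0,0)$.

*Embedding.* Number the atoms, identify atom $l$ with $[2l,2l+1]\subset X=\mathbb R$, and continue bisection inside these intervals. Let $X_{\rm safe}$ be the union of the safe atoms. Let $W=[0,1]\cup[2,3]$, with uniform masses $1-\alpha$ and $\alpha$ on the two pieces. If $F(l,a,c)$ is the number of the next atom, set
$$f(x,a,w):=2F(l,a,c)+w-2c\qquad\text{for }x\in[2l,2l+1],\ w\in[2c,2c+1].$$
Interpolate linearly in $x$ between atoms, and extend constantly in $x$ beyond them. Then $f$ is Lipschitz and the transition density is at most one. The noise partitions can be any that separate the two pieces of $W$.

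*Hidden data.* Choose a search room $i^*$ uniformly at random. Independently, choose a uniform $j_i\in[d]$ for every search room $i$. Mark block $(i,j_i)$ in each search room $i\ne i^*$, and block $(i,0)$ in each non-search room. Room $i^*$ has no mark.

Let $B^*$ split room $i^*$ into its blocks and leave the other rooms whole. It has at most $2d$ cells, and each of its cells in room $i^*$ has a single color.

Call a cell *blind* if it contains a whole sub-block and its atoms realize every combination of color and pointer. Two kinds of cells are blind:

- a cell containing a sub-block of a marked block;
- a cell not contained in one block, since it contains both an even and an odd block.

Call a partition blind if it has a blind cell in every room. Starting from a blind cell of such a partition, the SMDP adversary can choose the color after seeing the action and the bit. Through the pointer, it can also ensure that the next cell, unless the run fails, is blind again.

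**Lemma 4.** Suppose that, for all hidden data, $B^*$ has gap at most $\varepsilon/K$ and every blind partition has gap greater than $\varepsilon$. Then every $(\rho,K)$-competitive algorithm has $\rho\ge M/16$. The same holds with $G_X$ in place of $G$.

*Proof.* Suppose that $\rho<M/16$, and let $Q:=2\rho d<Md/8$. Make the algorithm query its output cells, and stop it before it exceeds $Q$ distinct queries. It still succeeds with probability at least $1/2$.

A successful output has fewer than $d'$ cells, so it cannot subdivide all $d'$ sub-blocks of a marked block. It therefore has a blind cell in each room other than $i^*$. Since the output is not blind, each of its cells in room $i^*$ lies inside a block. In particular, the algorithm has *probed* block $(i^*,j_{i^*})$, meaning that it has queried a cell inside it.

The reachable sets of a blind cell depend only on its room. Thus the answer to a query that is not inside a block is independent of the marks. The answer to a query inside a block depends on the marks only through whether that block is marked.

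Run the algorithm, with the same random choices, on the auxiliary system in which $(i^*,j_{i^*})$ is marked too. The two runs agree until that block is probed, and the auxiliary run is independent of $i^*$. Let $\Phi$ be the number of search rooms whose marked block the auxiliary run probes. The success probability is then at most $\mathbb E[\Phi]/M$.

At most $2Q/d$ rooms have more than $d/2$ of their blocks probed. Now consider a probe of a new block that is among the first $d/2$ probed blocks of its search room. Given the past, it finds the mark with probability at most $2/d$. Hence $\mathbb E[\Phi]\le4Q/d$, and the success probability is at most $4Q/(Md)<1/2$. This is a contradiction. ∎

**Proof of Theorem 4.** *Upper bound.* Take unit prices and $m=\mu+1$. Then $J\le\min\{\lfloor K\rfloor,T\}$ and $\Lambda\le\frac32q^\mu$. The ratio $R$ in Theorem 1 satisfies
$$R=J(T+\Lambda)\Big(1+\frac J{K-J}\Big)\le\frac{5T^3q^\mu}{K-\lfloor K\rfloor}.$$
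In a binary hierarchy, $N^*=n^*-|B_0|$. The work is therefore $|B_0|+2N(B)\le2R\,n^*(\varepsilon/K)$.

*Lower bound.* If $\mu=0$, any instance with $G(B_0)=0$ gives $\rho\ge1$. Let $\mu\ge1$. Since $\mu<T/\lfloor K\rfloor$, the integer $J':=\lceil T/\mu\rceil$ exceeds $K$.

Let $A=[q]$. The rooms are the words over $A$ of length $1,\dots,\mu$ whose first letter is at least $2$. The search rooms are those of length $\mu$, so
$$M=(q-2)q^{\mu-1}\ge q^\mu/3.$$
The table is as follows.

- In a word of length less than $\mu$, action $a$ appends the letter $a$.
- In a search room, an action $a\ge2$ fails if $c=1$, and otherwise leads to the one-letter word $a$.
- In a search room, an action $a\in\{0,1\}$ fails if $c=1$ and $a$ differs from the color. Otherwise the room does not change.

On $B^*$, a controller can complete the current word, spell $i^*$ if it is not already there, and then play the color of its cell forever. It risks failure at most once, whatever the adversary does. Thus all safety lower bounds on safe cells are at least $1-\alpha$, and $G(B^*)\le\alpha$.

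On a blind partition, start from a blind cell of a search room. The adversary stays in blind cells and always picks a color different from the action. Each visit to a search room then fails with probability $\alpha$. Consecutive visits are at most $\mu$ steps apart, so a surviving run makes at least $J'$ visits at times $0,\dots,T-1$. The lower bound is therefore at most $(1-\alpha)^{J'}$.

The true value is one, since a controller that knows the state can always play its color. So the gap is at least $1-(1-\alpha)^{J'}$. As $J'>K$, this exceeds $K\alpha$ for small $\alpha>0$. Lemma 4 with $\varepsilon=K\alpha$ gives $\rho\ge q^\mu/48$. ∎

**Proof of Theorem 5.** In both parts, take $\alpha=1/2$.

*Part 1.* The rooms are the words over $A=[q]$ of length $0,\dots,T-1$, together with an exit room. The search rooms are the $M=q^{T-1}$ words of length $T-1$. In a shorter word, the action is appended. A search room leads to the exit if the action equals the color, and fails otherwise. The exit always leads to fail.

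From every room except the empty word, failure occurs by time $T$, so both initial bounds are zero. From the empty word, a controller on $B^*$ spells $i^*$, plays the color, and is in the exit at time $T$. Thus $G_X(B^*)=0$, and the true value from the empty word is one.

On a blind partition, the adversary can force a wrong color in the search room. The lower bound at a blind cell of the empty word is then zero, so $G_X=1$. Apply Lemma 4 with $\varepsilon=1/2$.

*Part 2.* Arrange $M=T$ search rooms in a cycle. The state moves to the next room if $c$ equals the color, and fails otherwise.

Every run that has not yet failed meets room $i^*$ by time $T-1$. On $B^*$, it fails there with probability $1/2$, so $G_X(B^*)\le1/2$. On a blind partition, the adversary can match the color to $c$ at every step, or mismatch it at once. Thus $G_X=1$. Apply Lemma 4 with $\varepsilon=K/2<1$. ∎
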